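# Optimal High-Probability Rates for Riemannian Weakly Convex Optimization Under Unknown Heavy-Tailed Noises

Claude

*Autonomous unpublished manuscript*

## Abstract

We study nonsmooth weakly convex stochastic optimization on the Stiefel manifold when the subgradient noise has only a bounded $p$-th central moment, $p\in(1,2]$. Existing high-probability guarantees require sub-Weibull noise for Riemannian stochastic subgradient descent (SsGD), and give the sample complexity $O(\varepsilon^{-2p/(p-1)})$ for its clipped variant. We first show that unclipped Riemannian SsGD already has exponential tails under the moment condition. We then give a method whose sample complexity at failure probability $\delta$ is
$$O\big(\varepsilon^{-(3p-2)/(p-1)}+\varepsilon^{-p/(p-1)}\log(1/\delta)\big),$$
with no other logarithmic factor. The method is not told the tail index, the noise level, the subgradient bound or the initial gap. Finally, we prove a matching lower bound on the Stiefel manifold in the noise-dominated regime.

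## 1 Introduction

This paper concerns the problem
$$\min_x f(x):=\mathbb E_\zeta[f(x,\zeta)]\quad\text{subject to }x\in\mathcal M:=\mathrm{St}(n,r),\tag{1}$$
where $f+\frac\rho2\|\cdot\|^2$ is convex and $f$ may be nonsmooth. Robust subspace recovery and orthogonal dictionary learning have this form (Li et al., 2021). Progress is measured by the proximal stationarity measure $\Theta$ of Section 3.

Our starting point is the paper *Riemannian Stochastic Weakly Convex Optimization Under Heavy-Tailed Noises*, cited as [RSW]. Its Theorem 4.1 bounds a weighted average of $\Theta^2$ along Riemannian SsGD under sub-Weibull($\theta$) noise. The leading term is multiplied by $\log^{2\theta}(1/\delta)$. For $\theta>1$ a power of $\log(T/\delta)$ also appears, which [RSW] suggests may be intrinsic. Under a bounded $p$-th central moment ($p$-BCM), its Theorem 4.3 gives the rate $\log(1/\delta)\,T^{-(p-1)/p}$ for a clipped method tuned with $p$.

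We show that the tail assumption can be weakened, that the dependence on both $\delta$ and $T$ can be improved, and that the noise need not be known.

### 1.1 Main contributions

Below, $\kappa$ is the weak convexity constant on the manifold, $G$ bounds the subgradients, $\sigma$ is the noise level and $\Delta_1$ is the initial gap.

- **Unclipped SsGD (Theorem 4.1).** For the algorithm and the measure of [RSW, Theorem 4.1], we replace sub-Weibull noise by $p$-BCM noise. The failure probability enters through one additive term, $\log(1/\delta)$ times the range of $f$.

- **A faster rate with unknown noise (Theorem 4.2).** Given only $x_1,\kappa,T,\delta$, our method returns $O(\log(1/\delta))$ points. With probability $1-\delta$, their mean $\Theta^2$ is at most $\varepsilon^2$ as soon as
$$T\ge C_p\Big(\frac{\kappa\Delta_1}{\varepsilon^2}+\log\frac e\delta\Big)\Big(\frac{G^2}{\varepsilon^2}+\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}\Big).\tag{2}$$
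It also returns a single point with the same guarantee when $\log(e/\delta)$ in (2) is replaced by its square.

- **A lower bound on the manifold (Theorem 4.3).** Both terms of (2) that contain $\sigma$ are necessary on $\mathrm{St}(n,r)$, even for algorithms that know all the parameters.

## 2 Related work

### 2.1 Weakly convex stochastic optimization in $\mathbb R^n$

Davis & Drusvyatskiy (2019) proved the complexity $O(\varepsilon^{-4})$ through the Moreau envelope. Li & Pan (2026) showed that $\Omega(\rho\Delta G^2\varepsilon^{-4})$ queries are needed even without noise. Zhu et al. (2025) proved the Euclidean versions of the results of [RSW]. They noted the gap between their complexity $\varepsilon^{-2p/(p-1)}$ and the smooth lower bound $\varepsilon^{-(3p-2)/(p-1)}$.

The closest result to ours is in Tyurin et al. (2026, Table 77). It reaches the latter exponent on convex sets, in expectation and with tuned parameters. To our knowledge, Theorem 4.2 is the first high-probability bound, and the first noise-adaptive bound, with this exponent for nonsmooth weakly convex objectives, even in $\mathbb R^n$.

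### 2.2 Weakly convex stochastic optimization over Riemannian manifolds

Li et al. (2021) proved the subgradient inequality (3) below and the complexity $O(\varepsilon^{-4})$. Davis et al. (2025) treated proximally smooth sets. Both works need finite variance. The heavy-tailed case was taken up in [RSW].

### 2.3 Stochastic optimization under heavy-tailed noises

For smooth objectives, the exponent $(3p-2)/(p-1)$ is due to Zhang et al. (2020). High-probability versions include Cutkosky & Mehta (2021) and Nguyen et al. (2023), and [BYC] obtains such rates with unknown problem constants. Grid search matches tuned smooth SGD up to logarithms (Attia & Koren, 2024; Khaled & Jin, 2024). In those settings, stationarity at a point can be estimated by averaging gradients there. This fails for (1), where subgradients can be large arbitrarily close to a minimizer.

Liu (2025) and Fatkhullin et al. (2025) showed that a bounded domain can replace clipping for convex problems in expectation. Without constraints, SGD can have polynomial dependence on $1/\delta$ (Sadiev et al., 2023).

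We borrow several devices:

- restarted online learning on small balls, as in Cutkosky et al. (2023) and Liu (2025);
- querying at the projection of an ambient iterate, as in Cutkosky & Orabona (2018);
- the top-$k$ filter of van Erven et al. (2021);
- validation of sampled iterates, from Ghadimi & Lan (2013);
- the hard function of Carmon et al. (2020), with noise as in Arjevani et al. (2023) and Zhang et al. (2020).

The new ingredients are the rule that sets the radius and the block length without logarithmic loss, and a test for $\Theta$ whose false acceptances have sub-Gaussian tails.

### 2.4 Notations

We use the Frobenius inner product and norm. The map $\Pi$ is a Borel nearest-point map onto $\mathcal M$, that is, a polar factor. A power of two is an element of $2^{\mathbb Z}$. The letter $C$ denotes universal constants, and $C_p,c_p$ depend only on $p$. We put
$$\alpha=\frac{p-1}p,\qquad \varphi_\lambda(g)=\min\{\|g\|^2/\lambda,\ \|g\|\}.$$

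## 3 Preliminaries

**Assumption 3.1.** The function $f:\mathbb R^{n\times r}\to\mathbb R$ is $\rho$-weakly convex, and it is $L$-Lipschitz on a bounded open convex set containing $\mathcal M$. We fix $\kappa\ge\rho+L$.

The Riemannian subdifferential $\partial_{\mathcal R}f(y)$ is the projection of $\partial f(y)$ onto the tangent space $T_y\mathcal M$. By Li et al. (2021),
$$f(u)\ge f(y)+\langle v,u-y\rangle-\tfrac\kappa2\|u-y\|^2\qquad(u,y\in\mathcal M,\ v\in\partial_{\mathcal R}f(y)).\tag{3}$$

**Assumption 3.2.** All Riemannian subgradients have norm at most $G$, where $G>0$.

**Assumption 3.3.** At the $t$-th query point $y_t\in\mathcal M$, the oracle returns $g_t\in T_{y_t}\mathcal M$. With $\mathbb E_t$ denoting expectation given the past,
$$v_t:=\mathbb E_tg_t\in\partial_{\mathcal R}f(y_t),\qquad\mathbb E_t\|g_t-v_t\|^p\le\sigma^p.$$

**Remark 3.1.** Sub-Weibull($\theta$) noise with scale $\sigma_0$ means $\mathbb E_t\exp((\|g_t-v_t\|/\sigma_0)^{1/\theta})\le2$. Integrating the resulting tail bound gives Assumption 3.3 with $p=2$ and $\sigma^2=2\Gamma(2\theta+1)\sigma_0^2$.

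Fix $\bar\rho\in[2\kappa,3\kappa]$, which covers both choices made in [RSW]. For $x\in\mathcal M$ define
$$\Phi(x)=\min_{y\in\mathcal M}\Big\{f(y)+\frac{\bar\rho}2\|y-x\|^2\Big\},\qquad\Theta(x)=\bar\rho\|x-\hat x\|,$$
where $\hat x$ is a Borel choice of minimizer. First-order optimality gives $\operatorname{dist}(0,\partial_{\mathcal R}f(\hat x))\le\Theta(x)$. We write $f^*=\min_{\mathcal M}f$ and $\Delta_1=\Phi(x_1)-f^*$.

## 4 Main results

Section 4.1 treats unclipped SsGD, Section 4.2 the adaptive method, and Section 4.3 the lower bound. The proofs are in the appendices.

### 4.1 Riemannian SsGD under the $p$-BCM noises

Riemannian SsGD queries $x_t$ and sets $x_{t+1}=\mathcal R_{x_t}(-\eta_tg_t)$. As in the proofs of [RSW], $\mathcal R$ is the polar retraction.

**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold. Let $D>0$ satisfy $D\ge\max_{\mathcal M}f-f^*$, for example $D=2L\sqrt r$. For any step sizes $\eta_t>0$ and $\delta\in(0,1)$, with probability at least $1-\delta$, simultaneously for all $T$,*
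$$\sum_{t=1}^T\eta_t\Theta(x_t)^2\le8\Delta_1+8D\log\frac1\delta+1152\sum_{t=1}^T\Big[\kappa G^2\eta_t^2+D\Big(\frac{\kappa\sigma^2\eta_t^2}D\Big)^{p/2}\Big].$$

For $p=2$ and $\eta_t=\gamma/\sqrt t$, the mean of $\Theta^2$ is at most
$$C\,\frac{D\log(e/\delta)/\gamma+\gamma\kappa(G^2+\sigma^2)\log(eT)}{\sqrt T}.$$
Thus the product $\log^{2\theta}(1/\delta)\log T$ in [RSW, Corollary 4.1] becomes $\log(1/\delta)+\log T$ for every $\theta$. The price is the appearance of $D$.

For general $p$, put $s=\log(e/\delta)/T$ and $\eta_t=\sqrt{D/\kappa}\min\{s^{1/2}/G,\ s^{1/p}/\sigma\}$. The mean of $\Theta^2$ is then at most $C\sqrt{\kappa D}\,(Gs^{1/2}+\sigma s^\alpha)$. So the rate in $T$ that [RSW] obtains by clipping holds without clipping.

### 4.2 An adaptive method under unknown $p$-BCM noises

We now improve the exponent and remove $D$. Let $\ell=\lceil2\log(10/\delta)\rceil$ and $T\ge10\ell$. Let $H=2^J$ be the largest power of two with $10\ell H\le T$, and put $N=\ell H$.

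The first routine works in *blocks* of $2^j$ queries. Within a block it runs online gradient descent on a ball of radius $\tau/\kappa$ around an *anchor* $a$. The counter $P$ records apparent progress, and $Q$ records excess noise. A *level* is a period with constant $\tau$, and a *stage* is a period with constant $(\tau,j)$.

---
**Algorithm 1** Search$(x_0)$

Set $\Lambda=\tau=j=P=Q=0$, $a=x_0$ and $\omega=0$. For $t=1,\dots,N$:

1. Record $a_t=a$ and query $y_t=\Pi(a+\tau\omega/\kappa)$. Put $\tilde g_t=g_t\mathbf 1\{\|g_t\|\le\Lambda\}$.
2. If $\tau>0$, put $\lambda=2^j\tau$ and update $P\leftarrow P-\langle\tilde g_t,\omega\rangle$ and $Q\leftarrow Q+\varphi_\lambda(\tilde g_t)-2\tau$. Then replace $\omega$ by the projection of $\omega-\tilde g_t/\lambda$ onto the unit ball.
3. Let $\Lambda$ be the least element of $\{0\}\cup2^{\mathbb Z}$ that is exceeded by fewer than $\ell$ of $\|g_1\|,\dots,\|g_t\|$.
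4. Apply the first of the following rules whose condition holds, if any.
   - *New level.* If $P>7\tau N$, $Q>\tau N$ or $\Lambda>\tau H$, set $\tau\leftarrow\max\{2\tau,\Lambda/H\}$, $j=P=Q=0$, $a=x_0$, $\omega=0$.
   - *New stage.* If $Q>\tau N/(J+1-j)$, raise $j$ to the least index with $Q\le\tau N/(J+1-j)$, and set $a=x_0$, $\omega=0$.
   - *New anchor.* If the current block has $2^j$ queries, set $a=\Pi(\text{mean of its query points})$ and $\omega=0$.

Each rule starts a new block. Return $a_1,\dots,a_N$.

---

The second routine tests a point by measuring how far the subgradients push an iterate away from it.

---
**Algorithm 2** Probe$(a,m)$

Put $\mu=1000\kappa$ and $z_1=0$. For $t=1,\dots,m$, query $y_t=\Pi(a+z_t)$ and set $z_{t+1}=z_t-g_t/(\mu m)$. Return the score
$$S=\max\Big\{\mu\max_{t\le m+1}\|z_t\|,\ \frac1m\Big(\sum_{t=1}^m\|g_t\|^2\Big)^{1/2}\Big\}.$$

---
**Algorithm 3** Adaptive Riemannian SsGD, with inputs $x_1,\kappa,T,\delta$

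1. Run Probe$(x_1,H)$ $4\ell$ times and keep the $\ell$ runs with the lowest scores. Let $x_0$ be the projection onto $\mathcal M$ of the mean of their query points.
2. Run Search$(x_0)$.
3. Repeat $4\ell$ times: draw $t$ uniformly from $\{1,\dots,N\}$ and run Probe$(a_t,H)$. Let $x^{(1)},\dots,x^{(\ell)}$ be the starting points of the $\ell$ runs with the lowest scores.
4. If $H<4\ell$, put $x_{\rm out}=x^{(1)}$. Otherwise run $4\ell$ probes of length $\lfloor H/(4\ell)\rfloor$ at each $x^{(k)}$. Let $x_{\rm out}$ be the point whose $\ell$-th lowest score is smallest.

---

Algorithm 3 makes at most $10\ell H\le T$ queries.

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold, and define*
$$\mathcal E(k)=G\sqrt{\frac{\kappa\Delta_1}T}+\Big(\frac{\sigma^{\frac p{p-1}}\kappa\Delta_1}T\Big)^{\frac{2(p-1)}{3p-2}}+\frac{G^2k}T+\sigma^2\Big(\frac kT\Big)^{\frac{2(p-1)}p}.$$
*With probability at least $1-\delta$, the outputs of Algorithm 3 satisfy*
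$$\frac1\ell\sum_{k=1}^\ell\Theta(x^{(k)})^2\le\frac C{\alpha^4}\mathcal E(\ell),\qquad\Theta(x_{\rm out})^2\le\frac C{\alpha^4}\mathcal E(\ell^2).$$

Solving for $T$ gives (2). For example, at $p=3/2$ the complexity drops from $\varepsilon^{-6}\log^3(1/\delta)$ in [RSW, Theorem 4.3] to $\varepsilon^{-5}+\varepsilon^{-3}\log(1/\delta)$. Our guarantee concerns the returned points, whereas that of [RSW] concerns the whole trajectory.

Remark 3.1 gives the following consequence.

**Corollary 4.1.** *Under sub-Weibull($\theta$) noise with scale $\sigma_0$, put $V^2=G^2+2\Gamma(2\theta+1)\sigma_0^2$. With probability at least $1-\delta$,*
$$\frac1\ell\sum_{k=1}^\ell\Theta(x^{(k)})^2\le C\Big(V\sqrt{\frac{\kappa\Delta_1}T}+\frac{V^2\log(e/\delta)}T\Big).$$

The leading term is free of $\delta$, and no $\log T$ appears. Hence the factor $\log(T/\delta)$ of [RSW] is not intrinsic to the problem. When $\sigma_0\ll G$, our lower-order term $G^2\log(e/\delta)/T$ can exceed its counterpart in [RSW, Corollary 4.2], whose step size is tuned with $\Delta_1$, $G$, $\sigma_0$ and $\theta$.

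**Remark 4.1.** The proof of Theorem 4.2 does not use compactness. It applies on any closed embedded submanifold on which $f$ is bounded below and satisfies (3). This includes Euclidean space with $\kappa=\rho$.

### 4.3 A lower bound on the Stiefel manifold

**Theorem 4.3.** *There is a universal $c>0$ with the following property. Let $r\ge1$, $p\in(1,2]$, $0<\delta\le1/8$, $\kappa\Delta\le G^2\le\kappa^2/4$ and $0<\varepsilon\le c\min\{\sigma,\Delta\}$, and let $n$ be sufficiently large. Consider a randomized algorithm that makes at most $T$ queries and returns a finite list of points. Suppose that on every instance satisfying Assumptions 3.1–3.3 with $f(x_1)-f^*\le\Delta$, the mean of $\Theta^2$ over the list is at most $\varepsilon^2$ with probability at least $1-\delta$. Then*
$$T\ge c_p\Big(\frac{\kappa\Delta}{\varepsilon^2}+\log\frac1\delta\Big)\Big(\frac\sigma\varepsilon\Big)^{\frac p{p-1}}.$$

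Since $\Delta_1\le f(x_1)-f^*$, this matches (2) whenever $(G/\varepsilon)^2\le(\sigma/\varepsilon)^{p/(p-1)}$. That condition holds if $G\le\sigma$, and for all small $\varepsilon$ if $p<2$.

## 5 Conclusion

On the Stiefel manifold, unclipped SsGD has exponential tails under $p$-BCM noise. The optimal noise-dominated complexity, with an additive confidence term, can be attained without knowing the noise or the initial gap. We have not shown that the terms of (2) containing $G$ are necessary on the manifold, nor that the squared logarithm is necessary for a single output.

## A Concentration inequalities

We use Ville's inequality: if $(X_t)$ is adapted and $\mathbb E_te^{X_t}\le1$, then $\mathbb P(\sup_t\sum_{s\le t}X_s>x)\le e^{-x}$. Define
$$\nu(m)=3Gm^{-1/2}+8\sigma m^{-\alpha}.$$

**Lemma A.1.** *For $\lambda>0$ we have $\mathbb E_t\varphi_\lambda(g_t)\le4G^2/\lambda+4\sigma^p\lambda^{1-p}$. This is at most $\nu(m)$ whenever $\lambda\ge m\nu(m)$.*

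*Proof.* The first claim follows from $\|g_t\|\le2\max\{G,\|g_t-v_t\|\}$ and $\min\{s^2/\lambda,s\}\le s^p\lambda^{1-p}$. Both terms decrease in $\lambda$. At $\lambda=m\nu(m)$ they are at most $4\nu(m)/9$ and $4\nu(m)/8^p\le\nu(m)/2$. ∎

**Lemma A.2.** *Let $g_t^\circ=g_t\mathbf 1\{\|g_t\|\le\lambda\}$ and $\mathbb E_t\varphi_\lambda(g_t)\le\psi$. Then*
$$\mathbb E_t\|g_t-g_t^\circ\|+\mathbb E_t\|g_t^\circ\|^2/\lambda\le\psi,\qquad\mathbb P_t(\|g_t\|>\lambda)\le\psi/\lambda.\tag{4}$$
*If $u_t$ is predictable with $\|u_t\|\le1$, and $s\ge0$, then*
$$\mathbb E_t\exp\Big(\frac{\langle v_t-g_t^\circ,u_t\rangle}\lambda\Big)\le e^{\psi/\lambda},\tag{5}$$
$$\mathbb E_t\exp\Big(\frac{s\langle v_t-g_t^\circ,u_t\rangle}\lambda-\frac{s^2\|g_t^\circ\|^2}{2\lambda^2}\Big)\le e^{(s+s^2/2)\psi/\lambda}.\tag{6}$$

*Proof.* The identity $\varphi_\lambda(g_t)=\|g_t-g_t^\circ\|+\|g_t^\circ\|^2/\lambda$ gives (4). For (5), apply $e^x\le1+x+x^2$ to $x=-\langle g_t^\circ,u_t\rangle/\lambda\in[-1,1]$. For (6), apply $e^{x-x^2/2}\le1+x+x^2/2$ to $x=-s\langle g_t^\circ,u_t\rangle/\lambda$, as in Bercu & Touati (2008). This inequality holds for $x\ge0$ because $x-x^2/2\le\log(1+x)$, and for $x\le0$ because $e^x\le1+x+x^2/2$. In both cases, take expectations and use (4) and $1+y\le e^y$. ∎

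## B Geometric estimates

**Lemma B.1.** *Let $a,u\in\mathcal M$ and $z\in\mathbb R^{n\times r}$. Put $y=\Pi(a+z)$ and $h=a-\hat a$, and let $v\in\partial_{\mathcal R}f(y)$. Then $\|y-a\|\le2\|z\|$, $\Theta(a)\le4G$, and*
$$f(y)-f(u)\le\langle v,a+z-u\rangle+2\kappa\|a+z-u\|^2,\tag{7}$$
$$\langle v,z+h\rangle\ge\bar\rho\|h\|^2/8-5\bar\rho\|z\|^2.\tag{8}$$
*Moreover, if $y_1,\dots,y_m\in\mathcal M$ have mean $\bar y$, then*
$$f(\Pi(\bar y))\le\frac1m\sum_{t=1}^m\Big(f(y_t)+\frac\kappa2\|y_t-u\|^2\Big).\tag{9}$$

*Proof.* Since $y$ is a nearest point to $a+z$, we have $\|y-u\|\le2\|a+z-u\|$. The vector $a+z-y$ is normal to $\mathcal M$ at $y$, so $\langle v,y-u\rangle=\langle v,a+z-u\rangle$. Now (3) gives (7).

Put $d=\|h\|$ and $s=\|y-a\|\le2\|z\|$. Minimality of $\hat a$ gives $f(y)-f(\hat a)\ge\bar\rho(d^2-s^2)/2$. By (3) and $\kappa\le\bar\rho/2$,
$$\langle v,z+h\rangle=\langle v,y-\hat a\rangle\ge\frac{\bar\rho}2(d^2-s^2)-\frac{\bar\rho}4(d+s)^2\ge\frac{\bar\rho}4\Big(\frac{d^2}2-5s^2\Big).$$
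This proves (8).

Applying (3) at $a$ gives $\bar\rho d^2/2\le f(a)-f(\hat a)\le Gd+\kappa d^2/2$. Hence $\bar\rho d\le4G$.

For (9), let $a^+=\Pi(\bar y)$ and average (3) at $a^+$ over the points $y_t$. The linear term vanishes because $\bar y-a^+$ is normal at $a^+$. Finally, $\|\bar y-a^+\|\le\|\bar y-u\|$ implies $\sum_t\|y_t-a^+\|^2\le\sum_t\|y_t-u\|^2$. ∎

## C Riemannian SsGD: proof of Theorem 4.1

The polar retraction satisfies $\|\mathcal R_x(\xi)-u\|\le\|x+\xi-u\|$ for $u\in\mathcal M$ and $\xi\in T_x\mathcal M$ (Li et al., 2021, Lemma 1). Put $h_t=x_t-\hat x_t$ and
$$X_t=\frac{\Phi(x_{t+1})-\Phi(x_t)}D,\qquad A_t=-\frac{\bar\rho\eta_t\langle g_t,h_t\rangle}D,\qquad s_t=\eta_t\|g_t\|\sqrt{\bar\rho/D}.$$
Using $\hat x_t$ as a competitor in $\Phi(x_{t+1})$ gives $X_t\le A_t+s_t^2/2$. Since $f^*\le\Phi\le\max_{\mathcal M}f$, we also have $X_t\le1$. This second bound plays the role of clipping. Moreover $\bar\rho\|h_t\|^2/2\le D$, so $|A_t|\le\sqrt2s_t$.

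If $s_t\le1/2$, then $|A_t+s_t^2/2|\le1.7s_t<1$, and $e^x\le1+x+x^2$ gives $e^{X_t}\le1+A_t+4s_t^2$. If $s_t>1/2$, then $e^{X_t}\le e\le1+A_t+5s_t$. With $\lambda_t=\sqrt{D/\bar\rho}/(2\eta_t)$, both cases yield
$$e^{X_t}\le1+A_t+3\varphi_{\lambda_t}(g_t)/\lambda_t.$$

By (8) with $z=0$, we have $\mathbb E_tA_t\le-\eta_t\Theta(x_t)^2/(8D)$. Lemma A.1 and $\lambda_t^{-2}\le12\kappa\eta_t^2/D$ now give
$$\log\mathbb E_te^{X_t}\le-\frac{\eta_t\Theta(x_t)^2}{8D}+144\Big[\frac{\kappa G^2\eta_t^2}D+\Big(\frac{\kappa\sigma^2\eta_t^2}D\Big)^{p/2}\Big].$$
The right side is predictable. Apply Ville's inequality to $X_t$ minus the right side, and use $\sum_{t\le T}X_t\ge-\Delta_1/D$. ∎

## D The adaptive method: proof of Theorem 4.2

We first show that the anchors of Search are nearly stationary on average. We then analyze the probes and combine the two results.

### D.1 Analysis of Search

**Proposition D.1.** *Condition on the past before Search, and put $\Delta_0=f(x_0)-f^*$. Fix $j_*\in\{0,\dots,J\}$ and let $i=J+1-j_*$. Let $\tau_*$ be the least power of two with*
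$$\tau_*\ge\max\Big\{\sqrt{\kappa\Delta_02^{j_*}/N},\ \ \nu(2^{j_*}),\ \ 32\,i(i+1)\,\nu(H)\Big\}.$$
*With probability at least $1-4e^{-\ell}$, we have $\frac1N\sum_t\Theta(a_t)\le800\tau_*$.*

*Proof.* A subscript $t$ denotes the value of a variable when query $t$ is made. These values are predictable, and $\Lambda_t\le\tau_tH$ always holds.

Let $\Lambda_*$ be the power of two in $[8H\nu(H),16H\nu(H))$, and put $g_t^*=g_t\mathbf 1\{\|g_t\|\le\Lambda_*\}$. Then
$$\ell\Lambda_*\le\frac{\tau_*N}{2i(i+1)}\le\frac{\tau_*N}4.\tag{10}$$

Write $h_t=a_t-\hat a_t$ and $R_t=\tau_t/\kappa$. Both are constant on each block. Call a block *active* if $\|h_t\|>10R_t$. Set $u_t=(R_t\omega_t+h_t)/(2\|h_t\|)$ on active blocks and $u_t=0$ elsewhere, so that $\|u_t\|\le1$. On active blocks, (8) gives $\langle v_t,u_t\rangle\ge\frac3{80}\Theta(a_t)$. On the others, $\Theta(a_t)\le30\tau_t$. Therefore
$$\Theta(a_t)\le27\langle v_t,u_t\rangle+30\tau_t.\tag{11}$$
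Also put $u_t'=\omega_t\mathbf 1\{\tau_t=\tau_*\}$, $I_t=\mathbf 1\{\tau_t=\tau_*,\,j_t=j_*\}$ and $\lambda_*=2^{j_*}\tau_*$.

**Step 1: four events.** Each of the following fails with probability at most $e^{-\ell}$.

- (a) Fewer than $\ell$ of the $N$ norms $\|g_t\|$ exceed $\Lambda_*$.
- (b) For all $t$, $\sum_{s\le t}\langle v_s-g_s^*,u_s\rangle\le N\nu(H)+\ell\Lambda_*$.
- (c) The same holds with $u_s'$ in place of $u_s$.
- (d) For all $t$, $\sum_{s\le t}I_s(\varphi_{\lambda_*}(g_s^*)-2\tau_*)\le\ell\Lambda_*$.

For (a), each exceedance has conditional probability at most $1/(8H)$ by Lemma A.1 and (4). The failure probability is thus at most $\binom N\ell(8H)^{-\ell}\le(e/8)^\ell\le e^{-\ell}$. Events (b) and (c) follow from (5) and Ville's inequality.

For (d), the variable $X_s=I_s\varphi_{\lambda_*}(g_s^*)/\Lambda_*$ lies in $[0,1]$. Its conditional mean is at most $I_s\tau_*/\Lambda_*$ by Lemma A.1. Use $e^x\le1+2x$ on $[0,1]$ and Ville's inequality.

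From now on we assume (a)–(d).

**Step 2: the discarded vectors.** By (a), $\Lambda\le\Lambda_*$ throughout. Hence $\tilde g_t\in\{0,g_t^*\}$, and $\tilde g_t\ne g_t^*$ only if $\Lambda_t<\|g_t\|\le\Lambda_*$.

Fix a power of two $\beta\le\Lambda_*/2$. If $g_t$ is discarded and $\|g_t\|\in(\beta,2\beta]$, then $\Lambda_t\le\beta$, so fewer than $\ell$ earlier norms exceed $\beta$. There are therefore at most $\ell$ such $t$. Summing over $\beta$ gives $\sum_t\|g_t^*-\tilde g_t\|\le2\ell\Lambda_*$. With (b), (c), (10) and $\nu(H)\le\tau_*/64$, we obtain for all $t$
$$\sum_{s\le t}\langle v_s-\tilde g_s,u_s\rangle\le\tau_*N,\qquad\sum_{s\le t}\langle v_s-\tilde g_s,u_s'\rangle\le\tau_*N.\tag{12}$$

**Step 3: $\tau$ never exceeds $\tau_*$.** Every positive value of $\tau$ is a power of two, and $\Lambda_*/H\le\tau_*$ by (10). So $\tau$ cannot jump over $\tau_*$, and the test on $\Lambda$ cannot end level $\tau_*$. It remains to bound $Q$ and $P$ at that level.

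We claim that $Q\le\tau_*N/i$ after every query of the level, which also keeps $j\le j_*$. We argue by induction. Before a query with $j_t<j_*$ we have $Q\le\tau_*N/(i+1)$, and the query adds at most $\Lambda_*$. Queries with $j_t=j_*$ come later, and by (d) their cumulative contribution is at most $\ell\Lambda_*$. Hence, by (10),
$$Q\le\frac{\tau_*N}{i+1}+2\ell\Lambda_*\le\frac{\tau_*N}i.$$

For $P$, put $R=\tau_*/\kappa$. Inequality (7) with $u=a_t$ gives
$$-\langle v_t,\omega_t\rangle\le\frac{f(a_t)-f(y_t)}R+2\tau_*.$$
Consider any initial segment of a stage with block length $M$. Every block except the last is complete and moves its anchor $a$ to a new anchor $a^+$. By (9) and $\|y_t-a\|\le2R$, such a block satisfies
$$\sum_t\big(f(a)-f(y_t)\big)\le M\big(f(a)-f(a^+)\big)+2\kappa R^2M.$$
For the last block, the same sum is at most $M(f(a)-f^*)$.

The stage starts at $x_0$, so these bounds telescope. The segment thus contributes to $-\sum\langle v_t,\omega_t\rangle$ at most $M\Delta_0/R$, plus $4\tau_*$ per query. The stages of the level have distinct block lengths, all at most $2^{j_*}$. With (12), at all times
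$$P\le2^{j_*+1}\kappa\Delta_0/\tau_*+4\tau_*N+\tau_*N\le7\tau_*N.$$
So level $\tau_*$, if reached, never ends.

**Step 4: the counters control stationarity.** At level $0$ we have $\tilde g_t=0$. Consider a block $B$ at a level $\tau>0$, and put
$$P_B=-\sum_{t\in B}\langle\tilde g_t,\omega_t\rangle,\qquad U_B=\frac\lambda2+2\sum_{t\in B}\varphi_\lambda(\tilde g_t).$$
Let $\omega_t^+$ be the projected point computed in line 2. For $\|w\|\le1$, the optimality condition of the projection gives
$$\langle\tilde g_t,\omega_t-w\rangle\le\frac\lambda2\big(\|\omega_t-w\|^2-\|\omega_t^+-w\|^2\big)+\langle\tilde g_t,\omega_t-\omega_t^+\rangle-\frac\lambda2\|\omega_t-\omega_t^+\|^2.$$
The last two terms total at most $\min\{\|\tilde g_t\|^2/(2\lambda),2\|\tilde g_t\|\}\le2\varphi_\lambda(\tilde g_t)$. The block starts from $\omega=0$, so summing and maximizing over $w$ yields
$$\Big\|\sum_{t\in B}\tilde g_t\Big\|\le P_B+U_B.$$
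In particular $-P_B\le U_B$. On an active block, with its values $R$ and $h$, it follows that
$$2\sum_{t\in B}\langle\tilde g_t,u_t\rangle\le-\frac R{\|h\|}P_B+\Big\|\sum_{t\in B}\tilde g_t\Big\|\le P_B+2U_B.$$
The resulting inequality also holds on inactive blocks, where its left side is zero.

Now sum over the blocks of one level. One query raises $P$ or $Q$ by at most $\Lambda_t\le\tau N$. The stopping rules therefore give $\sum_BP_B\le8\tau N$ and $\sum_t\varphi_{\lambda_t}(\tilde g_t)\le4\tau N$. Each stage has at most one incomplete block, so the values of $\lambda$ over the blocks sum to at most $\tau(N+2H)\le3\tau N$. Hence $\sum_B(P_B+2U_B)\le27\tau N$.

By Step 3, the values of $\tau$ over all levels sum to at most $2\tau_*$. Thus $\sum_t\langle\tilde g_t,u_t\rangle\le27\tau_*N$. Combining this with (11) and (12) gives $\sum_t\Theta(a_t)\le(27\cdot28+30)\tau_*N\le800\tau_*N$. ∎

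### D.2 Analysis of Probe

**Lemma D.2.** *Condition on the past before Probe$(a,m)$. Fix $b\ge\nu(m)$, and put $R=b/\mu$ and $h=a-\hat a$.*

*(i) If $b\ge10^4(\Theta(a)+\nu(m))$, then $\|h\|\le R/20$ and $\mathbb P(S\le b)\ge0.9$.*

*(ii) There is a random variable $W\ge0$ with $\mathbb Ee^{W^2/8}\le2$ such that, on the event $\{S\le b\}$,*
$$\frac1m\sum_t\langle v_t,z_t+h\rangle\le b(2+W)(R+\|h\|),\qquad\Theta(a)\le15b(2+W).\tag{13}$$

*Proof.* Write $\nu=\nu(m)$ and $\eta=1/(\mu m)$.

(i) The bound on $h$ follows from $\|h\|\le\Theta(a)/(2\kappa)$. Define $g_t^\circ$ with $\lambda=100m\nu$. By (4), some $\|g_t\|$ exceeds $\lambda$ with probability at most $0.01$.

Let $I_t$ indicate that $\|z_s\|\le R$ for all $s\le t$ and $\|g_s\|\le\lambda$ for all $s<t$. Put $w_1=h$ and $w_{t+1}=w_t-\eta I_tg_t^\circ$. Then $w_t=z_t+h$ whenever $I_t=1$. Expanding the square and using (4) and (8),
$$\mathbb E\|w_{m+1}\|^2\le\|h\|^2+\frac2\mu\big(15\kappa R^2+\nu(R+\|h\|)\big)+\frac{100\nu^2}{\mu^2}\le0.033R^2.$$
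If no $\|g_t\|$ exceeds $\lambda$ and some $\|z_t\|$ exceeds $R$, then $\|w_{m+1}\|\ge0.95R$. By Markov's inequality this has probability at most $0.04$. Finally, (4) gives $\mathbb P(\sum_t\|g_t^\circ\|^2>b^2m^2)\le100\nu^2/b^2\le10^{-6}$. The three probabilities sum to less than $0.1$.

(ii) Put
$$u_t=\frac{z_t+h}{R+\|h\|}\mathbf 1\{\|z_t\|\le R\},\qquad Z=\frac1{bm}\sum_t\langle v_t-g_t,u_t\rangle.$$
Apply (6) successively with $\lambda=bm$ and $\psi=b$. On $\{S\le b\}$ we have $\sum_t\|g_t\|^2\le\lambda^2$, so nothing is truncated. It follows that
$$\mathbb E\big[\mathbf 1\{S\le b\}e^{sZ}\big]\le e^{s+s^2}\qquad(s\ge0).$$
Let $W=(Z-1)_+\mathbf 1\{S\le b\}$. Taking $s=x/2$ gives $\mathbb P(W>x)\le e^{-x^2/4}$, and hence $\mathbb Ee^{W^2/8}\le2$.

On $\{S\le b\}$ we have $\|z_t\|\le R$ and $\|\sum_tg_t\|\le bm$. Expanding $\|z_{m+1}\|^2\ge0$ gives $\sum_t\langle g_t,z_t\rangle\le\frac\eta2\sum_t\|g_t\|^2\le bmR/2$. So $\frac1m\sum_t\langle g_t,z_t+h\rangle\le b(R+\|h\|)$. Adding the noise term $bZ(R+\|h\|)$ proves the first part of (13).

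If $\|h\|\ge10R$, that part and (8) give $\frac3{40}\bar\rho\|h\|^2\le1.1\,b(2+W)\|h\|$, which implies the second part. Otherwise $\Theta(a)\le30\kappa R\le b$. ∎

**Lemma D.3.** *Run $4\ell$ probes of length $m$ in sequence, with $b\ge\nu(m)$ fixed in advance.*

*(i) With probability at least $1-e^{-\ell}$, every set of $\ell$ probes with scores at most $b$ has mean $W$ at most $6$ and mean $\Theta^2$ at most $(115b)^2$.*

*(ii) Suppose that each probe has $S\le b$ with probability at least $0.8$ given the earlier ones. Then, with probability at least $1-e^{-\ell}$, the $\ell$ lowest scores are at most $b$.*

*Proof.* We have $\mathbb E\exp(\sum_kW_k^2/8)\le2^{4\ell}$. So $\sum_kW_k^2\le31\ell$ except with probability $e^{-\ell}$. Part (i) follows from (13) and $15(2+\sqrt{31})\le115$. For (ii), the Azuma–Hoeffding inequality bounds the failure probability by $\exp(-2(2.2\ell)^2/(4\ell))\le e^{-\ell}$. ∎

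### D.3 Proof of Theorem 4.2

**The warm start.** In line 1 of Algorithm 3, take $b=10^4(\Theta(x_1)+\nu(H))$ and $R=b/\mu$. Except with probability $2e^{-\ell}$, the kept probes have scores at most $b$ and mean $W$ at most $6$. Apply (9) with $u=x_1$, then (7) with $u=\hat x_1$, then (13). Since $\|x_1-\hat x_1\|\le R$,
$$f(x_0)-f(\hat x_1)\le16bR+10\kappa R^2\le17b^2/\mu.$$
By the definition of $\Phi$, we have $f(\hat x_1)-f^*\le\Delta_1$ and $\Theta(x_1)^2\le6\kappa\Delta_1$. Therefore
$$\kappa\Delta_0\le C\big(\kappa\Delta_1+\nu(H)^2\big).\tag{14}$$

**The search.** Put $\varepsilon=\sqrt{\mathcal E(\ell)}$. Since $\Theta\le4G$, we may assume $\varepsilon\le G$. Let $m=\max\{(G/\varepsilon)^2,(\sigma/\varepsilon)^{1/\alpha}\}\ge1$. Then $\nu(m)\le11\varepsilon$. The first two terms of $\mathcal E(\ell)$ give $\kappa\Delta_1m/T\le\varepsilon^2$, and the last two give $m\le T/\ell\le20H$.

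Let $M=2^{j_*}$ be the largest power of two not exceeding $\min\{m,H\}$. Then $m/20\le M\le m$, so $\nu(M)\le50\varepsilon$. With $i=J+1-j_*$, we also have
$$\nu(H)\le2^{-\alpha(i-1)}\nu(M),\qquad i(i+1)2^{-\alpha(i-1)}\le C/\alpha^2.$$
By (14), $N\ge T/20$ and $M\le N$, we get $\kappa\Delta_0M/N\le C\varepsilon^2$. Hence $\tau_*\le C\varepsilon/\alpha^2$ in Proposition D.1, whose conclusion holds except with probability $4e^{-\ell}$.

**The list.** On that event, a uniformly drawn anchor has $\Theta\le8000\tau_*$ with probability at least $0.9$. Take $b=10^4(8000\tau_*+\nu(H))$. By Lemma D.2(i), each probe in line 3 has $S\le b$ with conditional probability at least $0.81$. Except with probability $2e^{-\ell}$, Lemma D.3 gives
$$\frac1\ell\sum_k\Theta(x^{(k)})^2\le(115b)^2\le C\alpha^{-4}\mathcal E(\ell).$$

**The single point.** If $H<4\ell$, then $\ell^2/T\ge1/80$, and the claim follows from $\Theta\le4G$. Otherwise $m':=\lfloor H/(4\ell)\rfloor\ge T/(160\ell^2)$, so $\nu(m')^2\le C\mathcal E(\ell^2)$.

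Take $b'=10^4(115b+\nu(m'))$. Some listed point has $\Theta\le115b$. By Lemmas D.2(i) and D.3(ii), its $\ell$-th lowest score is at most $b'$ except with probability $e^{-\ell}$. The same bound then holds for the $\ell$-th lowest score of $x_{\rm out}$. Applying Lemma D.3(i) to each of the $\ell$ groups of probes gives $\Theta(x_{\rm out})\le115b'$, except with probability $\ell e^{-\ell}$.

The total failure probability is at most $(\ell+9)e^{-\ell}\le10e^{-\ell/2}\le\delta$. ∎

## E The lower bound: proof of Theorem 4.3

Let $\operatorname{prog}_s(z)$ be the largest $i$ with $|z_i|>s$, or $0$ if there is none. Arjevani et al. (2023, equations (15)–(16) and Lemma 2) give a smooth $F:\mathbb R^K\to\mathbb R$ with the following properties.

- (F1) $F(0)-\inf F\le12K$, $\|\nabla F\|_\infty\le23$, and $\nabla F$ is $152$-Lipschitz.
- (F2) If $i=\operatorname{prog}_1(z)+1\le K$, then $|\nabla_iF(z)|>1$.
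- (F3) $F$ is a sum of $K$ terms. The first depends only on $z_1$. For $i\ge2$, the $i$-th depends only on $(z_{i-1},z_i)$ and has zero gradient when $|z_{i-1}|\le1/2$.

For $X\in\mathcal M$ write $x=Xe_1$. The tangent projection of $we_1^\top$ is $(I-XX^\top)we_1^\top+X\operatorname{skew}(X^\top we_1^\top)$. Computing its norm gives
$$\|\mathcal P_{T_X\mathcal M}(we_1^\top)\|\ge\|(I-xx^\top)w\|/\sqrt2.\tag{15}$$

Put $q=(400\varepsilon/\sigma)^{1/\alpha}$, which is at most $1/2$ for small $c$. Let $B_t$ be independent Bernoulli($q$) variables. Since $\mathbb E|B_t/q-1|^p\le2q^{1-p}$, any centered noise of norm at most $200\varepsilon|B_t/q-1|$ satisfies Assumption 3.3. Note also that the hypotheses imply $\Delta\le G/2\le\kappa/4$.

### E.1 The term containing the initial gap

**The instance.** Let $K=\lfloor10^{-10}\kappa\Delta/\varepsilon^2\rfloor$, which is at least $1$ for small $c$. Let $\beta=2000\varepsilon/\kappa$, so that $\beta\sqrt K\le0.01$.

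For $n>Kd$, take $Kd$ orthonormal vectors orthogonal to the first column of the initial point, and split them into $K$ groups of size $d$. Let $u_i$ be the combination of group $i$ with independent uniform coefficients $\pm d^{-1/2}$. Define
$$z_i(X)=\langle u_i,Xe_1\rangle/\beta,\qquad f(X)=6\varepsilon\beta F(z(X)).$$
Then $\nabla f=we_1^\top$ with $w=6\varepsilon\sum_i\nabla_iF(z)u_i$. By (F1), $\nabla f$ is $(\kappa/2)$-Lipschitz, $\|w\|\le138\varepsilon\sqrt K\le G\le\kappa/2$, and the initial gap is at most $72\varepsilon\beta K\le\Delta$.

With $k=\operatorname{prog}_{1/2}(z)$, the oracle multiplies the coefficients $\nabla_iF$ with $i\ge k$ by $B_t/q$, and projects the result onto the tangent space. By (F3), only $i\in\{k,k+1\}$ can contribute noise. The noise thus has norm at most $138\sqrt2\,\varepsilon|B_t/q-1|$, and the instance is admissible.

**All nearly stationary points lie at the end of the chain.** This must include the maxima and saddles that exist because $\mathcal M$ is compact. Suppose $|z_K|\le1$. Then (F2) provides an index $i$ with $|z_i|\le1$ and $|\nabla_iF|>1$, so
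$$|\langle u_i,(I-xx^\top)w\rangle|\ge6\varepsilon-\beta\|w\|\ge4\varepsilon.$$
By (15), the Riemannian gradient has norm greater than $2\varepsilon$.

Consequently, if $\Theta(X)\le2\varepsilon$, then $|z_K(\hat X)|>1$. Since $\|X-\hat X\|\le\varepsilon/\kappa<\beta/2$, this forces $|z_K(X)|>1/2$.

**The end of the chain is hard to reach.** Suppose $T\le K/(4q)$. Let $X_1,\dots,X_T$ be the queries, and let $X_{T+1}$ be a uniformly chosen point of the returned list. By hypothesis and Markov's inequality, $\Theta(X_{T+1})\le2\varepsilon$ with probability at least $\frac78\cdot\frac34>\frac12$ on every instance.

Condition on the algorithm's randomness and on all the $B_t$, and put $m_t=\sum_{s<t}B_s$. Consider an auxiliary run in which query $t$ is answered with $u_i$ replaced by $0$ for all $i>m_{t+1}$. In that run, $X_t$ depends only on the $u_i$ with $i\le m_t$. By Hoeffding's inequality, except with probability $2K(T+1)e^{-d\beta^2/8}$,
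$$|z_i(X_t)|\le1/2\qquad\text{for all }t\le T+1\text{ and }i>m_t.$$
Choose $d$ so that this probability is at most $1/4$ for all $T\le K/(4q)$.

On this event, $k\le m_t$ at query $t$. By (F3), the true answer involves only $u_1,\dots,u_k$ if $B_t=0$, and only $u_1,\dots,u_{k+1}$ if $B_t=1$. By induction on $t$, the true and auxiliary runs coincide.

Finally, $\mathbb P(m_{T+1}\ge K)\le Tq/K\le1/4$. So $|z_K(X_{T+1})|\le1/2$ with probability at least $1/2$, which is a contradiction. Hence $T>K/(4q)$.

### E.2 The confidence term

Take orthonormal vectors $b_1,b_2$ and put $f_k(X)=16\varepsilon\langle b_k,Xe_1\rangle$ for $k=1,2$. The oracle returns $B_t/q$ times the Riemannian gradient. Both instances are admissible for small $c$. Let $\Theta_k$ be the stationarity measure of $f_k$.

For every $X$, some $k$ satisfies $\|(I-xx^\top)b_k\|\ge1/\sqrt2$. Suppose $\Theta_k(X)\le2\varepsilon$ for that $k$. Then its proximal point is within $\varepsilon/\kappa\le0.1$ of $X$, and (15) at the proximal point gives
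$$\Theta_k(X)\ge\frac{16\varepsilon}{\sqrt2}\Big(\frac1{\sqrt2}-0.2\Big)>2\varepsilon,$$
a contradiction. Thus $\Theta_1^2+\Theta_2^2>4\varepsilon^2$ everywhere, and no list succeeds for both instances.

With probability at least $(1-q)^T\ge e^{-2qT}$, all $T$ variables $B_t$ vanish. The output then has the same law under both instances. So one instance has failure probability at least $e^{-2qT}/2$, which gives $T\ge\log(1/(2\delta))/(2q)$.

Together with Section E.1, this proves the theorem. ∎
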